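# Pareto Optimality Through Distributed Learning: A Proof by Flow Balance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marden, Young, and Pao introduced a payoff-based learning rule whose stochastically stable states are exactly the content, aligned states that maximize total payoff. Their theorem concerns finite interdependent games with $n\ge 2$ players, payoffs in $[0,1)$, and an experimentation exponent $c\ge n$. We give a short, self-contained proof. Each state is assigned a height, and the stationary probability flow is balanced across the level sets of that height. Only one-step transition probabilities are estimated, and no resistance trees are used. For the same games, the argument shows that the conclusion holds precisely when $c$ exceeds $n$ minus the optimal total payoff.

## I. Introduction

Learning in games offers a way to control systems made of many components that cannot communicate. In a wind farm, for instance, a turbine can measure its own output but has no reliable model of how the other turbines affect it. The designer would nevertheless like the total output to be as large as possible.

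Trial-and-error rules lead such agents to pure Nash equilibria [1], and even to the best pure equilibrium [2], in generic games that have one. The best equilibrium may still be inefficient. Marden, Young, and Pao [3] overcame this with a rule that selects the maximizers of total payoff in every interdependent game, whether or not they are equilibria. The rule has since been equipped with a decreasing experimentation rate [4], adapted to multi-player bandits [5], and studied in the presence of a deviant player [6].

The rule is easier to state than to analyze. The proof in [3] has four stages. It invokes Young's characterization of stochastic stability by resistance trees [7], classifies the recurrence classes of the unperturbed process, bounds the least resistance of paths between those classes, and finds the optimal trees by exchanging edges. The recent analysis in [6] also rests on resistance trees.

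The contribution of this paper is a proof that needs none of these stages. We give each state a *height*, namely the sum of $1-u_i$ over the content players, where $u_i$ is player $i$'s current payoff. Apart from the waiting time at states where everyone is content, gaining height $r$ in one step has probability at most $\epsilon^r$, while losing height has probability bounded away from zero. Since the stationary flows up and down through any level are equal, a one-line induction bounds the probability of every state. The theorem follows by normalization.

Several ingredients come from earlier work. Two observations are taken from [3]: accepting a payoff $u_i$ costs $1-u_i$, and interdependence makes discontent spread. Balance of flow across a cut is classical [8]. Its use to find orders of magnitude in chains with rare transitions goes back to Connors and Kumar [9] (see also [10]), whose work is the closest in method. Other ways of avoiding trees appear in [11] and [12]. What we add is the choice of height and cuts that reduces this theorem to two one-step estimates. No result from these papers is assumed.

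## II. Background

A finite game $G$ has players $N=\{1,\dots,n\}$, finite action sets $\mathcal A_i$, and utility functions $U_i:\mathcal A\to[0,1)$, where $\mathcal A=\prod_i\mathcal A_i$. For $J\subseteq N$ we write $a=(a_J,a_{-J})$. The *welfare* of a profile and the optimal welfare are
$$W(a)=\sum_{i\in N}U_i(a),\qquad W^*=\max_{a\in\mathcal A}W(a).$$

The game is played repeatedly. A learning rule is *payoff-based* if each player's choices depend only on that player's own past actions and payoffs.

## III. The Payoff-Based Algorithm for Maximizing Welfare

We recall the rule of [3]. Player $i$ has a state $[\bar a_i,\bar u_i,m_i]$, consisting of a benchmark action, a benchmark payoff in the range of $U_i$, and a mood, which is *content* or *discontent*. The parameters are an experimentation rate $\epsilon\in(0,1)$ and an exponent $c>0$. All random choices are made independently.

**Player Dynamics:** A content player plays $\bar a_i$ with probability $1-\epsilon^c$, and otherwise *experiments* with a uniformly chosen different action. A discontent player chooses uniformly from $\mathcal A_i$.

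**State Dynamics:** Suppose that player $i$ plays $a_i$ and receives $u_i$. If the player was content and $[a_i,u_i]=[\bar a_i,\bar u_i]$, the state does not change. In every other case $[a_i,u_i]$ becomes the benchmark, and the new mood is content with probability $\epsilon^{1-u_i}$ and discontent otherwise.

**Definition 1** (Interdependence [3])**.** *The game is interdependent if, for each $a\in\mathcal A$ and each nonempty proper subset $J\subset N$, there are $i\notin J$ and $a'_J$ such that $U_i(a'_J,a_{-J})\ne U_i(a)$.*

When $n\ge2$, taking $J$ to be a singleton shows that every player has at least two actions and that some utility function is nonconstant. Since utilities are nonnegative, it follows that $W^*>0$.

The rule defines a finite Markov chain with transition matrix $P=P^\epsilon$. Let $\mu=\mu^\epsilon$ be a stationary distribution; we will see that it is unique. A state $z$ is *stochastically stable* if $\lim_{\epsilon\to0^+}\mu^\epsilon(z)>0$.

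**Theorem 1** (Marden, Young, and Pao [3])**.** *Let $G$ be a finite interdependent game with $n\ge2$ players and payoffs in $[0,1)$, and let $c\ge n$. A state $[a,u,m]$ is stochastically stable if and only if*

*(i) $a$ maximizes $W$;*

*(ii) the benchmarks are aligned, that is, $u_i=U_i(a)$ for all $i$;*

*(iii) every player is content.*

## IV. Proof of Theorem 1

Throughout, $0<\epsilon\le1/2$. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that depends only on $G$ and $c$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. Note that $1-\epsilon^r\asymp1$ for each fixed $r>0$.

### A. Background on Flow Balance

For any set $H$ of states, the stationary flow out of $H$ equals the stationary flow into $H$:
$$\sum_{y\in H}\sum_{w\notin H}\mu(y)P(y,w)=\sum_{w\notin H}\sum_{y\in H}\mu(w)P(w,y).\tag{1}$$
Indeed, adding $\sum_{y,y'\in H}\mu(y)P(y,y')$ to either side gives $\mu(H)$.

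### B. Proof of Theorem 1

After any round, each player's benchmark is the action just played and the payoff just received. States that violate (ii) are therefore never entered and have stationary probability zero, so we discard them. Each remaining state is a pair $x=(a,S)$, where $a$ is the benchmark profile and $S$ is the set of content players.

If the profile $b$ is played at $x$, the *undisturbed* players
$$K(x,b)=\{i\in S:\ b_i=a_i,\ U_i(b)=U_i(a)\}$$
remain content, and every other player $i$ is content afterwards with probability $\epsilon^{1-U_i(b)}$. Define the *height* and the *rate* of $x=(a,S)$ by
$$h(x)=\sum_{i\in S}\bigl(1-U_i(a)\bigr),\qquad
q(x)=\begin{cases}\epsilon^c&\text{if }S=N,\\ 1&\text{if }S\ne N.\end{cases}$$
Each term of $h$ is positive, so the states of height zero form the set $\mathcal D$ of states in which everyone is discontent.

**Lemma 2.** *(a) If $y\ne x$, then $P(x,y)\le q(x)\,\epsilon^{h(y)-h(x)}$.*

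*(b) If $h(x)>0$, there is a state $y$ with $h(y)<h(x)$ and $P(x,y)\gtrsim q(x)$.*

*Proof:* Let $x=(a,S)$.

(a) Let $y=(b,T)$ and $K=K(x,b)$. We may assume $P(x,y)>0$, so that $K\subseteq T$. The profile $b$ is played with probability at most $q(x)$. This is trivial if $S\ne N$. If $S=N$, then playing $a$ would reproduce $x$, so $b\ne a$ and $b$ requires an experiment.

Given $b$, all players in $T\setminus K$ must come out content. This has probability $\epsilon^r$, where
$$r=\sum_{i\in T\setminus K}\bigl(1-U_i(b)\bigr)=h(y)-\sum_{i\in K}\bigl(1-U_i(a)\bigr)\ge h(y)-h(x).$$

(b) Here $S\neq\emptyset$. If $S=N$, let $b$ differ from $a$ only in the action of player 1. If $S\ne N$, interdependence with $J=N\setminus S$ gives a profile $b$ that agrees with $a$ on $S$ and changes the payoff of some player in $S$. In both cases $b$ is played with probability $\gtrsim q(x)$, and $K=K(x,b)$ is a proper subset of $S$.

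Given $b$, all players outside $K$ come out discontent with probability $\prod_{i\notin K}(1-\epsilon^{1-U_i(b)})\gtrsim1$. The resulting state $y=(b,K)$ has height $\sum_{i\in K}(1-U_i(a))<h(x)$. ∎

The next lemma is the heart of the proof.

**Lemma 3.** *Every state $x$ satisfies $\mu(x)\,q(x)\lesssim\mu(\mathcal D)\,\epsilon^{h(x)}$.*

*Proof:* We use induction over the finitely many values of $h$. If $h(x)=0$, then $x\in\mathcal D$ and the claim is immediate. Otherwise let $H=\{y:h(y)\ge h(x)\}$. By Lemma 2(b), the flow out of $H$ is $\gtrsim\mu(x)q(x)$. Applying (1), Lemma 2(a), and the induction hypothesis for the states $w\notin H$, in that order, we obtain
$$\mu(x)q(x)\lesssim\sum_{w\notin H,\ y\in H}\mu(w)\,q(w)\,\epsilon^{h(y)-h(w)}\lesssim\sum_{w\notin H,\ y\in H}\mu(\mathcal D)\,\epsilon^{h(y)}\lesssim\mu(\mathcal D)\,\epsilon^{h(x)}.\qquad∎$$

We now finish the proof. Let $z_a=(a,N)$, which has height $n-W(a)$. Every state in $\mathcal D$ moves to $z_a$ with probability $\epsilon^{n-W(a)}/|\mathcal A|$. Leaving $z_a$ requires an experiment, which has probability at most $n\epsilon^c$. Hence (1) with $H=\{z_a\}$ gives
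$$n\epsilon^c\mu(z_a)\ge\mu(\mathcal D)\,\epsilon^{n-W(a)}/|\mathcal A|.$$
Together with Lemma 3, this shows that
$$\mu(z_a)\asymp\mu(\mathcal D)\,\epsilon^{n-c-W(a)},\qquad\text{and}\qquad\mu(a,S)\lesssim\mu(\mathcal D)\ \text{ for }S\ne N.\tag{2}$$
Put $\delta=c+W^*-n$. Summing over all states, including those in $\mathcal D$, yields
$$1\asymp\mu(\mathcal D)\,(1+\epsilon^{-\delta}).\tag{3}$$
Since $c\ge n$ and $W^*>0$, we have $\delta>0$. Thus $\mu(\mathcal D)\asymp\epsilon^\delta$, and (2) becomes
$$\mu(z_a)\asymp\epsilon^{W^*-W(a)},\qquad\text{and}\qquad\mu(a,S)\lesssim\epsilon^{\delta}\ \text{ for }S\ne N.\tag{4}$$
So the probability of a state satisfying (i)–(iii) is bounded away from zero, and the probability of every other state tends to zero.

It remains to check that $\mu$ is unique and has a limit. By Lemma 2(b) every state leads to $\mathcal D$, and from there to any given $z_a$. The chain therefore has just one closed communicating class, and $\mu$ is the unique solution of the linear system $\mu P=\mu$, $\sum_x\mu(x)=1$. The entries of $P$ are finite linear combinations of real powers of $\epsilon$, so by Cramer's rule each $\mu(x)$ is a ratio of two such combinations. Such a ratio is either identically zero or asymptotic to a constant times a power of $\epsilon$. Being bounded, it converges as $\epsilon\to0^+$. This completes the proof. □

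## V. Relaxing the Condition on $c$

The assumption $c\ge n$ was used only to ensure that $\delta>0$. The proof therefore identifies the exact range of admissible exponents. Bistritz and Leshem [5] earlier used a threshold of the same form as a sufficient condition for their variant of the rule in collision games.

**Proposition 4.** *Let $G$ be a finite interdependent game with payoffs in $[0,1)$ and at least two actions per player, and let $c>0$. The stochastically stable states are exactly those satisfying (i)–(iii) if and only if $c>n-W^*$.*

*Proof:* Lemmas 2 and 3, the estimates (2) and (3), and the existence of the limit hold under these assumptions, including when $n=1$. If $\delta>0$, then (4) follows as before. If $\delta\le0$, then (3) gives $\mu(\mathcal D)\asymp1$, so some state in which everyone is discontent is stochastically stable. ∎

The statement in [3] does not mention $n\ge2$ explicitly. Proposition 4 settles the one-player case, where interdependence is vacuous and the rule needs two actions to be defined. For $c\ge1$, the conclusion of Theorem 1 then holds except when $c=1$ and $U_1\equiv0$, in which case it is false.

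## VI. Illustrative Example

Consider the prisoner's dilemma used in [3], with $A$ denoting cooperation and $B$ defection:

| | $A$ | $B$ |
|---|---|---|
| $A$ | $1/2,\ 1/2$ | $0,\ 2/3$ |
| $B$ | $2/3,\ 0$ | $1/3,\ 1/3$ |

Either player's action always affects the other's payoff, so the game is interdependent. The welfare is $1$ at $(A,A)$ and $2/3$ at the other three profiles.

For $c=2$ we have $\delta=1$. By (4), each of the three inefficient all-content states has probability of order $\epsilon^{1/3}$, and the states with a discontent player have total probability of order $\epsilon$. Hence $1-\mu(z_{(A,A)})\asymp\epsilon^{1/3}$. By Proposition 4, content mutual cooperation is the only stochastically stable state exactly when $c>1$.

## References

[1] H. P. Young, "Learning by trial and error," *Games and Economic Behavior*, vol. 65, pp. 626–643, 2009.

[2] B. S. R. Pradelski and H. P. Young, "Learning efficient Nash equilibria in distributed systems," *Games and Economic Behavior*, vol. 75, pp. 882–897, 2012.

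[3] J. R. Marden, H. P. Young, and L. Y. Pao, "Achieving Pareto optimality through distributed learning," *SIAM Journal on Control and Optimization*, vol. 52, no. 5, pp. 2753–2770, 2014. The statement and proof discussed here are those of the 2011 preprint.

[4] A. Menon and J. S. Baras, "Convergence guarantees for a decentralized algorithm achieving Pareto optimality," in *Proceedings of the American Control Conference*, 2013.

[5] I. Bistritz and A. Leshem, "Game of Thrones: Fully distributed learning for multi-player bandits," arXiv:1810.11162.

[6] V. Shah and J. R. Marden, "On the fragility of efficiency: Uncoupled learning with a deviant," arXiv:2610.06548, 2026.

[7] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, no. 1, pp. 57–84, 1993.

[8] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[9] D. P. Connors and P. R. Kumar, "Balance of recurrence order in time-inhomogeneous Markov chains with application to simulated annealing," *Probability in the Engineering and Informational Sciences*, vol. 2, 1988.

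[10] M. Desai, S. Kumar, and P. R. Kumar, "Quasi-statically cooled Markov chains," *Probability in the Engineering and Informational Sciences*, vol. 8, 1994.

[11] G. Ellison, "Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution," *Review of Economic Studies*, vol. 67, pp. 17–45, 2000.

[12] V. Betz and S. Le Roux, "Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains," arXiv:1412.6979, 2014.
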